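\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sL}{\mathsf L}
\newcommand{\sR}{\mathsf R}
\newcommand{\sD}{\mathsf D}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\TT}{TTSVD}

\title{Tensor Density Estimation from a Linear Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a density in $d$ variables whose $K$-cluster coefficients, in a basis of $n$ functions per variable, form a tensor train of rank $r$. Peng, Yang, Khoo and Wang proved an error bound for additive densities from $N\gtrsim d^{2K-1}n^{4K-2}\log(dn)$ samples. For every fixed $K$ and every $r$, we give a polynomial-time estimator with squared error $O(dnr^2/N)$. For well-conditioned trains in a bounded basis it needs only $N\gtrsim dn+n^{K/2}\log(dn)$ samples. A second estimator needs no condition on singular values or sample size, and has squared error $\tilde O((dn)^{K/2}/N)$ at fixed rank. We complement both results with minimax and low-degree lower bounds.
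\end{abstract}

\section{Introduction}
Density estimation asks for a distribution to be recovered from independent samples $x^{(1)},\dots,x^{(N)}$. In high dimension this requires structure. We follow the model of \citet{source}. The law has a density $p^*$ with respect to a known product probability measure $\mu=\mu_1\otimes\cdots\otimes\mu_d$, and each $\mu_j$ carries orthonormal functions $\phi^j_1\equiv1,\phi^j_2,\dots,\phi^j_n$. For $l\in[n]^d$ put $\Phi_l(x)=\prod_j\phi^j_{l_j}(x_j)$. The \emph{positions} of $l$ are the $j$ with $l_j\ne1$, and their number $|l|$ is its \emph{order}. The target and its empirical version are
\begin{equation}\label{eq:coef}
c^*(l)=\mathbf 1_{|l|\le K}\,\E\,\Phi_l(x),\qquad
\hat c(l)=\mathbf 1_{|l|\le K}\,\frac1N\sum_{i=1}^N\Phi_l(x^{(i)}).
\end{equation}
The tensor $c^*$ is assumed to have low tensor-train (TT) rank. An estimate $\tilde c$ gives the density estimate $\Phi\tilde c=\sum_l\tilde c(l)\Phi_l$.

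Theorem 1 of \citet{source} concerns additive densities $p^*=1+\sum_jq_j(x_j)$ on $[0,1]^d$, with Sobolev norms of the $q_j$ at most $B^*$ and $L_2$ norms bounded below. It states that when $N\gtrsim d^{2K-1}n^{4K-2}\log(dn)$, the rank-two TT-SVD $\tilde c$ of $\hat c$ satisfies
\begin{equation}\label{eq:old}
\|\tilde c-c^*\|_F^2=O_{\mathbb P}\Bigg(\frac{B^*dn\log(dn)}N\sum_{j=1}^{d-1}\frac{\|c^*\|_F^2}{\sigma_2^2(c^{*(j)})}\Bigg),
\end{equation}
where $c^{*(j)}$ is the $j$-th unfolding. The theorem allows no interaction terms in $p^*$, and its sample requirement far exceeds the $O(dnr^2)$ parameters of a train.

\subsection{Our contributions}
We remove the additivity assumption and make the sample requirement linear in $d$ for every $K$ when the train is well conditioned. Table~\ref{tab} lists the upper bounds. There $L$ is a logarithm, and $\Lambda$ is of order $n$ for trigonometric and histogram bases and equals $n^2$ for Legendre polynomials.

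\begin{table}[ht]\centering\small
\begin{tabular}{llll}\toprule
Result&Model&Sample requirement&Squared error bound\\\midrule
\eqref{eq:old}&additive&$d^{2K-1}n^{4K-2}\log(dn)$&$d^2n\log(dn)/N$ or larger\\
Corollary \ref{cor}&additive&none&$dn/N$\\
Theorem \ref{thm:main}&any $K,r$; well conditioned&$dn+\Lambda^{K/2}L$&$dn/N$\\
Theorem \ref{thm:free}&any $K,r$&none&$(d\Lambda)^{K/2}L^2/N$\\\bottomrule
\end{tabular}
\caption{Bounds for fixed $K$, rank and variance constant. ``Well conditioned'' means that the nonzero singular values of the unfoldings are bounded below.}\label{tab}
\end{table}

The error $dn/N$ and the requirement $N\gtrsim dn$ are minimax optimal. For two-cluster densities, the default model of \citet{source}, and $\Lambda=O(n)$, Theorem~\ref{thm:free} is minimax optimal up to logarithms with no conditioning assumption. We also prove that low-degree tests face the barriers $n^{K/2}$ and $(dn)^{K/2}$, and that their sample size cannot be both linear in $d$ and polynomial in the condition number.

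\subsection{Main idea}
Each step of TT-SVD faces about $(dn)^K$ noisy columns. A small sketch would remove most of this noise, but nothing in the model says which sketch preserves the signal. We show that a good sketch exists and can be learned.

The \emph{influence} of a variable is the squared norm of the coefficients in which it appears. The influences sum to at most $K\|c^*\|_F^2$. Integrating out a variable of small influence shrinks the singular values of the unfoldings by a factor close to one, and these factors multiply. So a well-conditioned train keeps all its ranks, with singular values bounded below, on a bounded number of \emph{anchor} variables. The anchors can be found from marginals in $K$ variables, at a sample cost logarithmic in $d$.

Given the anchors, each core is estimated with error of order $\sqrt{n/N}$. Adding $d$ such errors would require $N\gtrsim d^2n$. We use the influence bound a second time to show that they add in squares. Finally, a few tangent-space projections remove the condition number from the error.

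\subsection{Related work}
\textbf{Tensor density estimation.} Apart from \citet{source}, the closest work is the TT sketching method of \citet{hur}. It computes cores from sketches supplied in advance, with guarantees for Markov models. Our core formula is of that type, as is the one of \citet{hkz} for hidden Markov models. What is new here is the existence and discovery of the sketch, and the error propagation. The estimators of \citet{vrs} and \citet{multiview} use Tucker structure, whose core grows exponentially with $d$.

\textbf{Tensor-train estimation.} \citet{ttoi} obtain minimax rates for a fully observed noisy train under a signal strength condition. \citet{gst} combine bounded degree with TT structure in regression. We use the tangent projector of \citet{lov}. Curvature and TT-SVD perturbation bounds appear in \citet{clx} and \citet{bz}; we prove versions with no dependence on $d$.

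\textbf{Other sources of ideas.} Debiased Gram matrices come from tensor completion \citep{ms,xyz}. Dyadic blocks come from hierarchical matrices \citep{hack}, recently used for covariance estimation by \citet{ado}. Splitting variables by influence goes back to \citet{fried}. \citet{cm} learn nondegenerate Gaussian polynomials of a few linear forms from nearly linearly many labelled samples. Our low-degree calculations follow \citet{kwb} and \citet{bbhls}; a related barrier for cumulants is in \citet{thz}.

\subsection{Organization}
Section~\ref{sec:approach} outlines the method. Sections~\ref{sec:anchor} and \ref{sec:dyadic} describe two pilot estimators. Section~\ref{sec:theory} states the results, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\subsection{Tensor notations}
We take $d,n,K\ge2$. The unfolding $a^{(j)}\in\R^{n^j\times n^{d-j}}$ of a tensor $a$ has rows indexed by the first $j$ modes. The ranks of the unfoldings are the TT ranks. Those of $c^*$ are $r_j$, with $r_0=r_d=1$ and $r=\max_jr_j$. We store a core as an $r_{j-1}n\times r_j$ matrix $F_j$. The train $F_1\circ\cdots\circ F_d$ is $W_d$, where $W_0=1$ and $W_j=(W_{j-1}\otimes I_n)F_j$. The operator norm is $\|\cdot\|$. The first coordinate vector of $\R^n$ is $e_1$, and $\mathbf e=e_1^{\otimes d}$ represents the constant function $1$.

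\begin{enumerate}
\item \textbf{TT-SVD} \citep{ose}. Given $y$, put $\hat\sL_0=I$. For $j<d$, let $\hat\sL_j$ project the first $j$ modes onto the top $r_j$ left singular vectors of $(\hat\sL_{j-1}y)^{(j)}$. These projectors are nested, and $\TT(y)=\hat\sL_{d-1}y$.
\item \textbf{Tangent projector.} Given $a$, let $\sL_j$ project the first $j$ modes onto the column space of $a^{(j)}$, with $\sL_0=I$. Let $\sR_j$ project the other modes onto its row space. Then
$\cT_a=\sum_{j<d}(\sL_{j-1}-\sL_j)\sR_j+\sL_{d-1}$
is a sum of orthogonal projectors with orthogonal ranges. If $a$ has TT ranks at most $r$, then $\rank\cT_a\le dnr^2$.
\end{enumerate}

Let $\Lambda\ge n$ satisfy $\sum_l\phi^j_l(x_j)^2\le\Lambda$ for all $j,x_j$, and put $L=\log(d\Lambda N)$. Fix a failure probability $\delta\in(0,1)$. Positive constants $C,C_1,c_0$ depend only on $K$ and $\delta$. The values of $C$ and $c_0$ may change between occurrences.

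\section{Main approach}\label{sec:approach}
The method takes as input the ranks, a variance bound $\kappa$, a singular value bound $\sigma$ and a squared condition number $\chi$ (Assumptions~\ref{as:var} and \ref{as:cond}). For $N\ge6$, let $y_1,y_2,y_3$ be the empirical tensors \eqref{eq:coef} of three disjoint batches of size $M=\lfloor N/6\rfloor$.
\begin{enumerate}
\item \textbf{Range estimation.} Estimate the column spaces of certain submatrices of $c^*$ from $y_1,y_2$.
\item \textbf{Pilot.} Combine these spaces with $y_3$ to form a first estimate $\bar c$.
\item \textbf{Refinement.} Improve $\bar c$ using the remaining samples.
\end{enumerate}
Every tensor involved has at most $(dn)^K$ nonzero entries or is a train of rank at most $2r$. The whole method therefore takes $N(dn)^{O(K)}$ arithmetic operations.

\subsection{Range estimation step}
A \emph{block} is a matrix $A=\E[u(x)z(x)^T]$ of the following kind. The vectors $u$ and $z$ each list distinct functions $\Phi_l$. They depend on disjoint sets of variables, and every entry of $uz^T$ has order at most $K$. The block has \emph{size} $(P,Z)$ if $\|u\|^2\le P$ and $\|z\|^2\le Z$ everywhere, where $1\le P\le Z\le(d\Lambda)^K$. Put
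\[
\tau(P,Z)=C_1\kappa L\sqrt{PZ}/N .
\]
Let $A_1,A_2$ be the empirical versions of $A$ read from $y_1,y_2$. For a threshold $\theta<\kappa$, let $\Pi(A,\theta)$ project onto the eigenvectors of $(A_1A_2^T+A_2A_1^T)/2$ with eigenvalue above $2\theta$. For $\theta\ge\kappa$ put $\Pi(A,\theta)=0$.

\subsection{Refinement step}
Let $\varepsilon^2=\kappa dnr^2/N$ and $T=\lceil\log_8(\sigma/\varepsilon)\rceil$. For $t=1,\dots,T$, let $\hat c_t$ be the empirical tensor of a fresh batch of $\lfloor2^{t-T-2}N\rfloor$ samples. Set
\begin{equation}\label{eq:refine}
a_0=\TT(\bar c),\qquad a_t=\TT(\cT_{a_{t-1}}\hat c_t),\qquad\tilde c=a_T .
\end{equation}

\section{Pilot with learned anchors}\label{sec:anchor}
For $i\in S\subset[d]$ with $|S|\le K$, arrange the coefficients of $c^*$ whose set of positions is $S$ in a matrix $A_{S,i}$, with rows indexed by $l_i$. This is a block of size $(\Lambda,\Lambda^{K-1})$. We view its columns as vectors in $e_1^\perp\subset\R^n$. Put
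\[
\gamma=4^{-K\chi},\qquad\theta=\gamma^2\sigma^2/(12r^2).
\]
\textbf{Algorithm 1.}
\begin{enumerate}
\item Let $Q_i$ project $\R^n$ onto the span of $e_1$ and the ranges of all $\Pi(A_{S,i},\theta)$ with $S\ni i$. Put $Q=Q_1\otimes\cdots\otimes Q_d$. Call $i$ an \emph{anchor} if $\rank Q_i>1$.
\item For $1\le j<d$, let $X_j,Y_j$ hold the top $r_j$ left and right singular vectors of $(Qy_3)^{(j)}$. Put $X_0=1$.
\item Return $\bar c=\hat F_1\circ\cdots\circ\hat F_d$, where
\[
\hat F_j=(X_{j-1}\otimes I)^Ty_3^{(j)}Y_j\,\big(X_j^Ty_3^{(j)}Y_j\big)^{-1}\quad(j<d),\qquad
\hat F_d=(X_{d-1}\otimes I)^Ty_3^{(d)} .
\]
If an inverse does not exist, return $\mathbf e$.
\end{enumerate}

\section{Pilot with dyadic blocks}\label{sec:dyadic}
This pilot uses $\kappa$ but not $\sigma$, $\chi$ or the ranks. For $1\le s<d$, let $w_s$ be the largest power of two dividing $s$. Define the integer intervals
\[
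I_s^-=(s-w_s,s],\qquad I_s^+=(s,s+w_s]\cap[d].
\]
For $i<j$ there is exactly one $s=s(i,j)$ with $i\in I_s^-$ and $j\in I_s^+$: the element of $[i,j-1]$ with the largest $w_s$.

Fix $2\le k\le K$ and put $a=\lfloor k/2\rfloor$. Let $A^-_{k,s}$ be the submatrix of $c^{*(s)}$ whose rows have order $a$ and last position in $I_s^-$, and whose columns have order $k-a$ and first position in $I_s^+$. Let $A^+_{k,s}$ be the submatrix of $(c^{*(s)})^T$ whose rows have order $a$ and first position in $I_s^+$, and whose columns have order $k-a$ and last position in $I_s^-$. Both are blocks of size
\[
(P,Z)=\big(w_sd^{a-1}\Lambda^a,\ w_sd^{k-a-1}\Lambda^{k-a}\big).
\]
Give an index with positions $j_1<\dots<j_k$ the labels $s=s(j_a,j_{a+1})$ and $t=s(j_{k-a},j_{k-a+1})$. The indices with given $(k,s,t)$ form a Cartesian product
\[
\{\text{rows of }A^-_{k,s}\}\times\{\text{middle indices}\}\times\{\text{rows of }A^+_{k,t}\}.
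\]
For odd $k$, the middle indices have one position, lying in $I_s^+\cap I_t^-$. For even $k$, we have $s=t$ and the middle factor is a single point.

\medskip\noindent\textbf{Algorithm 2.}
\begin{enumerate}
\item Compute $\Pi^\pm_{k,s}=\Pi(A^\pm_{k,s},\tau(P,Z))$ for all $k,s$.
\item Let $\mathcal P$ act as the identity on orders $0$ and $1$, and as $\Pi^-_{k,s}\otimes I\otimes\Pi^+_{k,t}$ on each product above. Return $\bar c=\mathcal Py_3$.
\end{enumerate}

\section{Theoretical results}\label{sec:theory}
\begin{assumption}\label{as:var}
Every $f$ in the span of $\{\Phi_l:|l|\le K\}$ satisfies $\int f^2p^*\,d\mu\le\kappa\int f^2\,d\mu$.
\end{assumption}
One may always take $\kappa=\|p^*\|_\infty$.

\begin{assumption}\label{as:cond}
We have $\sigma_{r_j}(c^{*(j)})\ge\sigma>0$ for $1\le j<d$, and $\|c^*\|_F^2\le\chi\sigma^2$.
\end{assumption}
One may always take $\chi=\kappa/\sigma^2$. Since $\|c^*\|_F\ge1$, the upper bounds below also bound the relative error.

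\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:var} and \ref{as:cond} hold. Suppose that either
\begin{align}
N&\ge C\frac{\kappa}{\sigma^2}\,e^{C\chi}\big(dn+\Lambda^{K/2}L\big)&&\text{and $\bar c$ comes from Algorithm 1, or}\label{eq:N1}\\
N&\ge C\frac{\kappa}{\sigma^2}\big(r(d\Lambda)^{K/2}+r^2dn\big)L^2&&\text{and $\bar c$ comes from Algorithm 2.}\label{eq:N2}
\end{align}
Then, with probability at least $1-\delta$, the train $\tilde c$ in \eqref{eq:refine} has ranks $r_1,\dots,r_{d-1}$ and
\[
\|\tilde c-c^*\|_F^2\le C\,\frac{\kappa\,dnr^2}{N}.
\]
Consequently $\|\Phi\tilde c-p^*\|_{L_2(\mu)}\le\|\Phi c^*-p^*\|_{L_2(\mu)}+Cr\sqrt{\kappa dn/N}$.
\end{theorem}

Bounded $\chi$ does not force the interactions to be sparse. Split the variables into $K$ consecutive groups of size $m+2$. Let $\xi_j$ be a centred $\pm1$-valued basis function of $x_j$. In group $k$, let $f_k$ be the sum of the first and last $\xi_j$, plus $m^{-1/2}$ times the sum of the others. For a small constant $\lambda$, Lemma~\ref{lem:riesz} gives a density at most $3/2$ with $\Phi c^*=1+\lambda f_1\cdots f_K$. It has $r\le3$ and $\sigma\ge\lambda$, and a constant fraction of its squared norm is spread evenly over $m^K$ interactions.

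The next theorem drops Assumption~\ref{as:cond}. Let $K_*\le K$ be the largest order present in $c^*$. The algorithm does not need to know it.

\begin{theorem}\label{thm:free}
Under Assumption~\ref{as:var}, for every $N\ge6$, the output of Algorithm 2 satisfies with probability at least $1-\delta/2$
\[
\|\bar c-c^*\|_F^2\le\frac{C\kappa}N\times
\begin{cases}
dn,&K_*\le1,\\
r\,d\Lambda\,L^2,&K_*=2,\\
\big(r(d\Lambda)^{K_*/2}+r^2dn\big)L^2,&K_*\ge3.
\end{cases}
\]
On the same event, $\bar c$ has no terms of order above $K_*$.
\end{theorem}

\begin{corollary}\label{cor}
Let $p^*=1+\sum_jq_j(x_j)$ be a density on $[0,1]^d$ with $\|q_j\|_{H^\beta}\le B^*$, where $\beta\ge1$ is an integer and $B^*\ge1$. Use the Legendre basis. Then Assumption~\ref{as:var} holds with $\kappa=(1+\sqrt{KB^*})^2$. For every $N\ge6$, with probability at least $1-\delta$, Algorithm 2 returns a train of rank at most two with
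\[
\|\bar c-c^*\|_F^2\le C\frac{B^*dn}N,\qquad
\|\Phi\bar c-p^*\|_{L_2}^2\le C_\beta B^{*2}dn^{-2\beta}+C\frac{B^*dn}N .
\]
\end{corollary}
Each summand in \eqref{eq:old} is at least $2$. So the corollary improves \eqref{eq:old} by a factor of order at least $d\log(dn)$, and it needs neither the sample requirement nor lower bounds on the $q_j$.

The original estimator also attains the error of Theorem~\ref{thm:main}, given more samples.

\begin{proposition}\label{prop}
Under Assumptions~\ref{as:var} and \ref{as:cond}, if $N\ge C\kappa\sigma^{-2}(dn)^{2K-1}$, then $\|\TT(\hat c)-c^*\|_F^2\le C\kappa dnr^2/N$ with probability at least $1-\delta$.
\end{proposition}

For the lower bounds, $\mu$ is uniform on $[0,1]^d$, $n$ is even, and the basis spans the step functions on $n$ equal cells, so $\Lambda=n$. All densities in the next two theorems take values in $[1/2,3/2]$.

\begin{theorem}\label{thm:minimax}
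\begin{enumerate}
\item[(a)] Let $d\ge3$ and $N\ge dn$. Over densities with $r=2$ and $\sigma\ge1/80$, the minimax value of $\E\|\tilde c-c^*\|_F^2$ is at least $c_0dn/N$.
\item[(b)] Let $3\le r\le d/3$. For all sufficiently large $N$, the minimax value over ranks at most $r$ is at least $c_0dnr/N$ if $K=2$, and at least $c_0dnr^2/N$ if $K\ge3$. This holds on a family with known ranks and with $\sigma$ independent of $N$.
\end{enumerate}
\end{theorem}

Given a prior on densities, let $\E_1$ refer to $N$ samples from one density drawn from the prior, and let $\E_0$ refer to $N$ samples from $\mu$. Define
\[
\mathrm{Adv}_D=\sup_\psi\ (\E_1\psi-\E_0\psi)^2/\mathrm{Var}_0\,\psi ,
\]
where $\psi$ ranges over sums of square-integrable functions of at most $D$ sample points each.

\begin{theorem}\label{thm:ld}
Let $0<\eta\le1$.
\begin{enumerate}
\item[(a)] Let $1\le m\le d/K$ be an integer and $0<\lambda\le c_0$. There is a prior on densities with $r\le3$ and $\|c^*-\mathbf e\|_F=\lambda$ such that $\mathrm{Adv}_D\le\eta$ whenever $N\lambda^2D^{K/2-1}\le c_0\eta(mn)^{K/2}$. For $m=1$ these densities have $\sigma=\lambda$.
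\item[(b)] Let $K=20$ and $n=2$. For infinitely many $d$ there is a prior on densities with $r\le5$ and $\|c^*-\mathbf e\|_F\ge\sigma\ge c_0(\log d)^{-18}$ such that $\mathrm{Adv}_D\le\eta$ whenever $N\sqrt D\le c_0\eta(d/\log d)^{3/2}$.
\end{enumerate}
\end{theorem}

An estimate with error well below $\|c^*-\mathbf e\|_F$ yields a test, by correlating it with fresh samples. Part (a) with $m=1$ therefore matches the term $n^{K/2}$ in \eqref{eq:N1}. With $m=\lfloor d/K\rfloor$ it matches Theorem~\ref{thm:free}. Part (b) indicates that $e^{C\chi}$ in \eqref{eq:N1} cannot in general be replaced by a polynomial. Theorem~\ref{thm:ld} is unconditional for low-degree tests; for general polynomial-time algorithms it is only evidence.

\section{Conclusion}\label{sec:end}
A well-conditioned cluster tensor train can be estimated at the minimax rate, in polynomial time, from a number of samples linear in $d$, for every fixed cluster order. Without conditioning, we obtain the exponent $K/2$, which matches a low-degree lower bound.

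Some limits remain. The running time is not linear in $d$, and for $K_*\ge2$ the output of Algorithm 2 need not have TT rank $r$. We have not determined the best dependence on $\chi$. Like the theorem they improve, our results concern hard cluster truncation, and do not cover the soft weights of \citet{source}.

\appendix
\section{Definitions and notations for the proofs}
Write $c=c^*$. Let $c^{(j)}=U_jS_jV_j^T$ be a compact SVD for $0\le j\le d$, with $U_0=V_d=1$ and $U_d=V_0=c/\|c\|_F$. The column spaces are nested, so $U_j=(U_{j-1}\otimes I)G_j$ with $G_j^TG_j=I$.

An $n\times n$ matrix with subscript $i$ acts on mode $i$ of a tensor. We write $Q_{\le j}=Q_1\otimes\cdots\otimes Q_j$, and similarly $Q_{<j}$ and $Q_{>j}$. The influence of variable $i$ is $\Inf_i=\sum_{l:\,l_i\ne1}c(l)^2$. We have
\begin{equation}\label{eq:basic}
\sum_i\Inf_i\le K\|c\|_F^2\le K\chi\sigma^2,\qquad r\le\chi,\qquad1\le\|c\|_F^2\le\kappa .
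\end{equation}
The last inequality follows from $\|c\|_F^2=\E[\Phi c(x)]\le\sqrt\kappa\|c\|_F$.

Let $\mathcal W$ project onto the indices of order at most $K$. Let $c+E$ be an empirical tensor from $M'$ samples. Assumption~\ref{as:var} gives $\E\langle v,E\rangle^2\le\kappa\|\mathcal Wv\|_F^2/M'$. Hence every fixed orthogonal projector $\mathcal P$ satisfies
\begin{equation}\label{eq:var}
\E\|\mathcal PE\|_F^2\le\kappa\operatorname{tr}(\mathcal P\mathcal W)/M'\le\kappa\rank(\mathcal P)/M'.
\end{equation}

Each pilot uses at most $Kd^K$ blocks. So, with probability at least $1-\delta/4$, the conclusions of Lemma~\ref{lem:range} hold for all of them, provided each threshold is at least $\tau$. We call this the \emph{range event}. It depends only on $y_1,y_2$.

\section{Proof of the main theorems}
\subsection{Proof of Theorem \ref{thm:main}}
We first show that, with probability at least $1-\delta/2$,
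\begin{equation}\label{eq:pilot}
\|\bar c-c\|_F\le\sigma/32 .
\end{equation}
Under \eqref{eq:N2} this follows from Theorem~\ref{thm:free}, which is proved independently below. Steps 1--4 prove it under \eqref{eq:N1}. In that case $\theta\ge\tau(\Lambda,\Lambda^{K-1})$ because $r\le\chi$. We condition on $y_1,y_2$ in the range event.

\medskip\noindent\textbf{Step 1: the learned sketch preserves the signal.}
We claim that
\begin{equation}\label{eq:half}
\|(I-Q_i)c\|_F^2\le\sigma^2/2\quad\text{for all }i .
\end{equation}
Let $H=\{i:\Inf_i>\sigma^2/2\}$. Then $|H|\le2K\chi$, so $2^{|H|}\le1/\gamma$. For $i\notin H$ the claim holds because $Q_ie_1=e_1$.

Let $i\in H$. Put $Q_j^\circ=I$ for $j\in H$ and $Q_j^\circ=e_1e_1^T$ otherwise, and let $Q^\circ=\bigotimes_jQ^\circ_j$. These projectors satisfy the hypothesis of Lemma~\ref{lem:survive}. The tensor $(I-Q_i)c$ lies in the range of the isometry $U_{i-1}\otimes I\otimes V_i$, so that lemma gives
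\[
\gamma\|(I-Q_i)c\|_F^2\le\|Q^\circ(I-Q_i)c\|_F^2=\sum_{\substack{i\in S\subset H\\|S|\le K}}\|(I-Q_i)A_{S,i}\|_F^2 .
\]
The mode-$i$ fibres of $c$ span a space of dimension at most $r_{i-1}r_i$, so $\rank A_{S,i}\le r^2$. By Lemma~\ref{lem:range}, the sum is at most $2^{|H|}6\theta r^2\le\gamma\sigma^2/2$. This proves \eqref{eq:half}.

Lemma~\ref{lem:survive} now applies to the $Q_i$. Since $(Qc)^{(j)}=(Q_{\le j}U_j)S_j(Q_{>j}V_j)^T$,
\begin{equation}\label{eq:Qc}
\rank(Qc)^{(j)}=r_j,\qquad\sigma_{r_j}\big((Qc)^{(j)}\big)\ge\sqrt\gamma\,\sigma .
\end{equation}

\noindent\textbf{Step 2: the learned sketch is small.}
The rank bound in Lemma~\ref{lem:range} gives
\[
m:=\sum_i(\rank Q_i-1)\le\frac3{2\theta}\sum_{S}\sum_{i\in S}\|A_{S,i}\|_F^2\le\frac{3K\|c\|_F^2}{2\theta}\le e^{C\chi}.
\]
Write $y_3=c+E$, and put
\[
\epsilon_j=\|(Q_{<j}\otimes I\otimes Q_{>j})E\|_F,\qquad\epsilon^2=\sum_j\epsilon_j^2 .
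\]
Choose for each range of $Q_i$ an orthonormal basis containing $e_1$. At most $(1+m)^K$ tensor products of these vectors have order at most $K$. So \eqref{eq:var} gives $\E\epsilon_j^2\le\kappa n(1+m)^K/M$. By Markov's inequality, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:eps}
\epsilon^2\le e^{C\chi}\kappa dn/N .
\end{equation}
We work on this event. By \eqref{eq:N1}, $\|QE\|_F\le\epsilon_j\le\epsilon\le\sqrt\gamma\sigma/4$ for every $j$.

\medskip\noindent\textbf{Step 3: the error in one core.}
Let $1\le j<d$. By \eqref{eq:Qc} and Weyl's inequality, the $r_j$-th singular value of $(Qy_3)^{(j)}$ is at least $\frac34\sqrt\gamma\sigma$, and the next is at most $\frac14\sqrt\gamma\sigma$. Thus the ranges of $X_j$ and $Y_j$ are uniquely determined, and they lie in the ranges of $Q_{\le j}$ and $Q_{>j}$. Put
\[
\hat\Sigma_j=X_j^Ty_3^{(j)}Y_j,\quad\Sigma_j=X_j^Tc^{(j)}Y_j,\quad R_j=X_j^TU_j,\quad R_0=1,\quad\omega=2\sqrt{\chi/\gamma}.
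\]
Then $\|\hat\Sigma_j^{-1}\|\le\omega/\sigma$ and $\sigma_{\min}(\Sigma_j)\ge\sqrt\gamma\sigma/2$. Since $\Sigma_j=R_jS_jV_j^TY_j$, the matrix $R_j$ is invertible, with $\|R_j\|\le1$ and $\|R_j^{-1}\|\le\omega$.

Let $F_j=(R_{j-1}\otimes I)G_jR_j^{-1}$, so that $\|F_j\|\le\omega$. Substitution gives $(X_{j-1}\otimes I)^Tc^{(j)}Y_j=F_j\Sigma_j$. Therefore
\[
\hat F_j-F_j=\big[(X_{j-1}\otimes I)^TE^{(j)}Y_j-F_jX_j^TE^{(j)}Y_j\big]\hat\Sigma_j^{-1},
\]
and $\|\hat F_j-F_j\|\le2\omega^2\epsilon_j/\sigma$. Define
\[
\Delta_j=(R_{j-1}^{-1}\otimes I)(\hat F_j-F_j)R_j\quad(j<d),\qquad
\Delta_d=\frac{(R_{d-1}^{-1}X_{d-1}^T\otimes I)E^{(d)}}{\|c\|_F}.
\]
Then $\zeta_j:=\|\Delta_j\|\le2\omega^3\epsilon_j/\sigma$ for all $j\le d$. Set $\hat U_0=1$ and $\hat U_j=(\hat U_{j-1}\otimes I)(G_j+\Delta_j)$. The factors $R_j$ cancel along the train, so $\bar c=\|c\|_F\hat U_d$.

Suppose that $j<d$ is not an anchor. Then $Qc$ and $Qy_3$ vanish unless $l_j=1$. For each of them, unfoldings $j-1$ and $j$ agree up to zero rows and columns. Hence $r_{j-1}=r_j$, and $X_{j-1}\otimes e_1=X_jO_j$ for an orthogonal matrix $O_j$. It follows that both $(I\otimes e_1^T)\hat F_j$ and $(I\otimes e_1^T)F_j$ equal $O_j^T$. Thus the constant slice of the core carries no error:
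\begin{equation}\label{eq:slice}
(I\otimes e_1^T)\Delta_j=0 .
\end{equation}

\noindent\textbf{Step 4: the core errors add in squares.}
Let $u_j=\|\hat U_j-U_j\|$, and write
\[
\hat U_j-U_j=\big((\hat U_{j-1}-U_{j-1})\otimes I\big)G_j+(\hat U_{j-1}\otimes I)\Delta_j .
\]
Put $\beta_j=1$ if $j$ is an anchor or $j=d$, and $\beta_j=\sqrt{\Inf_j}/\sigma$ otherwise. In the latter case, \eqref{eq:slice} shows that only $(I\otimes(I-e_1e_1^T))G_j$ enters the cross term between the two summands. This matrix has norm at most $\beta_j$, by \eqref{eq:leak} below. Applying the decomposition to a unit vector gives, in both cases,
\[
u_j^2\le u_{j-1}^2+2u_{j-1}(1+u_{j-1})\beta_j\zeta_j+(1+u_{j-1})^2\zeta_j^2 .
\]
By \eqref{eq:basic}, $\|\beta\|_2^2\le K\chi+m+1$. Hence
\[
\bar u:=(4\|\beta\|_2+2)\|\zeta\|_2\le e^{C\chi}\epsilon/\sigma .
\]
By \eqref{eq:eps}, a large enough constant in \eqref{eq:N1} ensures $\bar u\le1/(32\sqrt\chi)\le1$.

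We have $u_0=0$. If $u_i\le\bar u$ for all $i<j$, then summing the recursion and using Cauchy--Schwarz gives
\[
u_j^2\le4\bar u\|\beta\|_2\|\zeta\|_2+4\|\zeta\|_2^2\le\bar u^2 .
\]
So $\|\bar c-c\|_F=\|c\|_Fu_d\le\sqrt\chi\sigma\bar u\le\sigma/32$, which is \eqref{eq:pilot}.

\medskip\noindent\textbf{Step 5: refinement.}
Either sample condition makes $\varepsilon/\sigma$ smaller than any prescribed constant. Also $\sigma^2/\varepsilon^2\le N$, so $2^{T+1}\le4N^{1/6}\le N$. Thus batch $t$ has at least $2^{t-T-3}N$ points, and the batches use at most $N/2$ points in total.

Put $\nu_t=\|\cT_{a_{t-1}}(\hat c_t-c)\|_F$. Conditioning on the earlier batches, \eqref{eq:var} gives $\E\nu_t^2\le8\cdot2^{T-t}\varepsilon^2$. Let $b=\sqrt{32/\delta}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, all $t$ satisfy
\[
\nu_t\le b\,2^{T-t}\varepsilon\le b\,\varepsilon^{2/3}\sigma^{1/3}\le\sigma/64 .
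\]
Let $\rho_t=\|a_t-c\|_F$. Lemma~\ref{lem:ttsvd} and \eqref{eq:pilot} give $\rho_0\le\sigma/16$. If $\rho_{t-1}\le\sigma/16$, then Lemma~\ref{lem:curv} gives
\[
\|\cT_{a_{t-1}}\hat c_t-c\|_F\le\nu_t+\rho_{t-1}^2/\sigma\le\sigma/8 .
\]
Lemma~\ref{lem:ttsvd} then yields $\rho_t\le2\nu_t+\rho_{t-1}/8\le\sigma/16$. Therefore
\[
\rho_T\le8^{-T}\sigma+2b\varepsilon\sum_{i\ge0}4^{-i}\le(1+3b)\varepsilon .
\]
Since $\rho_T<\sigma$, the ranks of $a_T$ are exactly $r_j$. The $L_2$ bound follows from the triangle inequality.\qed

\subsection{Proof of Theorem \ref{thm:free}}
Condition on $y_1,y_2$ in the range event. The projector $\mathcal P$ is then fixed, and
\[
\|\bar c-c\|_F^2=\|(I-\mathcal P)c\|_F^2+\|\mathcal P(y_3-c)\|_F^2 .
\]
For $k>K_*$ all blocks vanish, so $\Pi^\pm_{k,s}=0$ by Lemma~\ref{lem:range}. Fix $2\le k\le K_*$, and let $\ell=\lceil\log_2d\rceil\le CL$. The intervals $I_s^-$ with a common value of $w_s$ are disjoint, and so are the $I_s^+$. Hence each position lies in at most $\ell$ intervals of each kind, and $\sum_sw_s\le d\ell$.

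\medskip\noindent\textbf{Step 1: bias.}
On each Cartesian product we have
\[
I-\Pi^-\otimes I\otimes\Pi^+\preceq(I-\Pi^-)\otimes I\otimes I+I\otimes I\otimes(I-\Pi^+).
\]
The products with a given $s$ partition the columns of $A^-_{k,s}$, and those with a given $t$ partition the columns of $A^+_{k,t}$. These blocks have rank at most $r$. By Lemma~\ref{lem:range}, order $k$ contributes to $\|(I-\mathcal P)c\|_F^2$ at most
\[
\sum_{s,\pm}\|(I-\Pi^\pm_{k,s})A^\pm_{k,s}\|_F^2\le\frac{Cr\kappa L}N\sum_sw_sd^{k/2-1}\Lambda^{k/2}\le\frac{Cr\kappa L^2(d\Lambda)^{k/2}}N .
\]

\noindent\textbf{Step 2: variance.}
Orders $0$ and $1$ contribute at most $dn$ to $\rank\mathcal P$. Each $\Pi^\pm_{k,s}$ has rank at most $\min\{r,w_sd^{a-1}n^a\}$. An even $k$ therefore contributes at most $\sum_srw_sd^{a-1}n^a\le r\ell(dn)^{k/2}$. An odd $k$ contributes at most
\[
r^2n\sum_{s,t}|I_s^+\cap I_t^-|\le r^2nd\ell^2 .
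\]
Apply \eqref{eq:var} and Markov's inequality at level $\delta/4$, and sum over $k$.\qed

\subsection{Proof of Corollary \ref{cor} and Proposition \ref{prop}}
For the corollary, centre the $q_j$; this leaves $p^*$ unchanged. Each $q_j$ then has a zero, so $\|q_j\|_\infty\le\|q_j'\|_2\le B^*$. Let $m_j=-\min q_j$. Nonnegativity of $p^*$ gives $\sum_jm_j\le1$. Integrating $(q_j+m_j)(B^*-q_j)\ge0$ gives $\|q_j\|_2^2\le m_jB^*$. Hence $\sum_j\|q_j\|_2^2\le B^*$.

Let $f$ have order at most $K$ and $\|f\|_2=1$. Write $f=\bar f_j+f_j$, where $\bar f_j$ is its average over $x_j$. Then $\sum_j\|f_j\|_2^2\le K$ and $\int q_j\bar f_j^2=0$. Therefore
\[
\int f^2p^*\le1+\sum_j\big(2\|q_j\|_2\|f_j\|_2+B^*\|f_j\|_2^2\big)\le(1+\sqrt{KB^*})^2 .
\]
Now apply Theorem~\ref{thm:free} with $K_*\le1$. The output is additive, so it has rank at most two. The Legendre projection error of $q_j$ is at most $C_\beta n^{-\beta}\|q_j\|_{H^\beta}$ \citep{cq}. These errors are orthogonal to each other and to all $\Phi_l$, which gives the second bound.

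For the proposition, let $E=\hat c-c$. By \eqref{eq:var} and Markov's inequality, with probability at least $1-\delta$,
\[
\|E\|_F^2\le C\kappa(dn)^K/N,\qquad\|\cT_cE\|_F^2\le C\kappa dnr^2/N .
\]
The sample condition gives $\|E\|_F\le\sigma/8$ and $\|E\|_F^4/\sigma^2\le\kappa dn/N$. The second bound of Lemma~\ref{lem:ttsvd} finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:minimax}}
We use the functions $\xi_j,g,h$ of Appendix~\ref{app:riesz} and the following form of Assouad's lemma \citep[Theorem 2.12]{tsy}. Suppose a family is indexed by $\{\pm1\}^k$, and squared distances between targets are $s$ times Hamming distances. If neighbouring $N$-sample laws have Kullback--Leibler divergence at most $1/2$, then the minimax risk is at least $c_0ks$. For densities at least $1/2$, that divergence is at most $2N\|p-p'\|_2^2$.

(a) Fix $\xi_1,\xi_d$, and build $h$ on the other $m=d-2$ variables. Let
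\[
p=1+(\xi_1+\xi_d)/8+\lambda h,\qquad\lambda^2=c_0dn/N .
\]
For small $c_0$, $p$ takes values in $[1/2,3/2]$. In suitable orthonormal bases each unfolding of $c$ is $\left(\begin{smallmatrix}1&b\\a&0\end{smallmatrix}\right)$ with $a,b\ge1/8$. Since $\|c\|_F^2\le3/2$, its smaller singular value is at least $ab/\sqrt{3/2}\ge1/80$.

There are $k=mn/2$ signs, and $s=8\lambda^2/(mn)$. Flipping one sign changes $h$ by at most $C/\sqrt m$ on a set of measure $2/n$. The divergence is thus at most $CN\lambda^2/(mn)\le1/2$, and the risk is at least a constant times $\lambda^2$.

(b) Let $q=\lfloor(r-1)/2\rfloor$. For $a,b\le q$, $q<j\le d-q$ and $2\le l\le n$, take the orthonormal functions
\[
\phi_2(x_a)\phi_l(x_j)\phi_2(x_{d+1-b}),
\]
omitting the last factor and the index $b$ if $K=2$. Call them $f_1,\dots,f_k$. Then $k\ge c_0dnr^2$ for $K\ge3$, and $k\ge c_0dnr$ for $K=2$.

Every $1+\sum_iv_if_i$ has TT ranks at most $2q+1$. Indeed, at a middle cut the column space lies in the span of $1$, the $\phi_2(x_a)$, and one partial sum for each $b$. At the other cuts the rank is at most $q+1$.

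Choose a small generic $v^0$, at which all these ranks are maximal. For large $N$, the points $v^0+c_0N^{-1/2}\{\pm1\}^k$ give densities in $[1/2,3/2]$ with the same ranks, and with $\sigma$ at least half its value at $v^0$. Assouad's lemma gives risk at least $c_0k/N$.\qed

\subsection{Proof of Theorem \ref{thm:ld}}
The prior draws all signs in Appendix~\ref{app:riesz} uniformly. Expand the likelihood ratio $\prod_i(1+(p(x^{(i)})-1))$ over subsets of the sample. Distinct subsets give orthogonal terms, and a term for a subset of size above $D$ is orthogonal to every admissible $\psi$. So, for independent draws $p,p'$,
\begin{equation}\label{eq:adv}
\mathrm{Adv}_D=\sum_{t=1}^D\binom Nt\E\Gamma^t\le\sum_{t=1}^D\Big(\frac{eN}t\|\Gamma\|_t\Big)^t,\qquad\Gamma=\langle p-1,p'-1\rangle ,
\end{equation}
where $\|\Gamma\|_t=(\E|\Gamma|^t)^{1/t}$.

(a) Take $K$ consecutive groups of $m$ variables, and let $p=1+\lambda h_1\cdots h_K$. Then $\Phi c=1+\lambda g_1\cdots g_K$. This has TT ranks at most $3$, and its distance from $1$ is $\lambda$. For $m=1$, the smallest nonzero singular value over all unfoldings is $\lambda$. Lemma~\ref{lem:riesz} and independence of the groups give $\|\Gamma\|_t\le C\lambda^2(t/(mn))^{K/2}$. So the $t$-th term in \eqref{eq:adv} is at most $(\eta/2)^t$.

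(b) \textbf{Step 1: construction.} For $m\ge2$, let $q=\lceil\log_2m\rceil$ and $d=18qm+8$. Let $y$ and $z$ be the vectors of values of $\phi_2$ at the first four and last four variables. Split the rest into $18q$ consecutive groups of size $m$, and attach a formal variable $s_w$ to group $w$.

Let $E_{ab}$ be the $4\times4$ matrix units. A \emph{round} uses three consecutive groups and is the matrix
\[
(I+s_wE_{12})(I+s_{w+1}E_{23})(I+s_{w+2}E_{34})\operatorname{diag}(1,\tfrac12,\tfrac12,1).
\]
A \emph{phase} is a product of $q$ consecutive rounds, followed by the permutation matrix exchanging $1\leftrightarrow2$ and $3\leftrightarrow4$. Let $F(s)=y^TB_1\cdots B_6z$, where the $B_i$ are the six phases.

Expand $F$ over paths through the states $1,\dots,4$. A path uses at most three of the $s_w$ in each phase. So there are at most $Cq^{18}$ paths, each with weight at most $1$. Put $p=1+\lambda F(h)$ with $\lambda=c_0q^{-18}$. Then $p$ takes values in $[1/2,3/2]$. Since $F(g)$ has order at most $20$, we have $\Phi c=1+\lambda F(g)$.

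\medskip\noindent\textbf{Step 2: conditioning.}
Since $E_{a,a+1}^2=0$, we have $I+g_wE_{a,a+1}=\prod_j(I+\xi_jE_{a,a+1}/\sqrt m)$. At a cut between $y$ and $z$ we can therefore write $F(g)=\sum_{a=1}^4u_av_a$, with $u_a$ and $v_a$ depending on the left and right variables. By induction along the train, $1,u_1,\dots,u_4$ are orthogonal, and so are $1,v_1,\dots,v_4$. The nonzero singular values of the unfolding of $c$ are thus $1$ and the $\lambda\|u_a\|_2\|v_a\|_2$.

Passing a group of type $E_{a,a+1}$ gradually adds $\|u_a\|_2^2$ to $\|u_{a+1}\|_2^2$. Within a phase, $\|u_1\|_2$ and $\|u_4\|_2$ never decrease. In every round, $\|u_2\|_2$ and $\|u_3\|_2$ are raised to at least $\|u_1\|_2$ and halved once. So $\min_a\|u_a\|_2$ falls by at most a factor $2$ per phase. The same holds for the $v_a$, read from the right with $v_4$ in the role of $u_1$.

At a cut $j\le3$, take the $v_a$ of cut $4$ and write
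\[
\Phi c=1\cdot\Big(1+\lambda\sum_{a>j}y_av_a\Big)+\lambda\sum_{a\le j}y_a\cdot v_a .
\]
The factors on each side are again orthogonal. The last three cuts are symmetric. Hence $r\le5$ and $\sigma\ge2^{-12}\lambda$. Since $\mathbf e$ has rank one, Weyl's inequality gives $\|c-\mathbf e\|_F\ge\sigma$.

\medskip\noindent\textbf{Step 3: the low-degree bound.}
Distinct paths give orthogonal terms. So $\Gamma$ is $\lambda^2$ times the sum, over paths, of the squared weight times $\prod_w\langle h_w,h_w'\rangle$, where $w$ runs over the groups the path uses.

A path that uses no group in two consecutive phases spends one of them in state $2$ or $3$, and so has weight at most $2^{-q}$. Every other path uses at least three groups. Lemma~\ref{lem:riesz} gives
\[
\|\Gamma\|_t\le C\big(4^{-q}+(t/m)^{3/2}\big)\le C(t/m)^{3/2}.
\]
Insert this in \eqref{eq:adv}, and use $m\ge c_0d/\log d$ and $q\le C\log d$.\qed

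\section{Useful results for the proof of the main theorems}
\subsection{Singular values under projection of the modes}
\begin{lemma}\label{lem:survive}
Under Assumption~\ref{as:cond}, let $Q_i$ be orthogonal projectors with $Q_ie_1=e_1$ and $\eta_i:=\|(I-Q_i)c\|_F^2/\sigma^2\le1/2$. Then
\[
\sigma_{\min}^2(Q_{\le j}U_j)\ge\prod_{i\le j}(1-\eta_i),\qquad
\sigma_{\min}^2(Q_{>j}V_j)\ge\prod_{i>j}(1-\eta_i),\qquad
\prod_{i=1}^d(1-\eta_i)\ge\gamma .
\]
\end{lemma}
\begin{proof}
For any orthogonal projector $Q_j$ we have $\|(I-Q_j)c\|_F=\|(I\otimes(I-Q_j))G_jS_j\|_F$. Also $\sigma_{\min}(S_j)\ge\sigma$, including for $j=d$. Hence
\begin{equation}\label{eq:leak}
\|(I\otimes(I-Q_j))G_j\|\le\|(I-Q_j)c\|_F/\sigma .
\end{equation}
Since $G_j$ is an isometry, $\|(I\otimes Q_j)G_jv\|^2\ge1-\eta_j$ for every unit vector $v$. The first claim follows by induction from
\[
Q_{\le j}U_j=(Q_{<j}U_{j-1}\otimes I)(I\otimes Q_j)G_j .
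\]
The second follows by reversing the modes. For the third, use $\eta_i\le\Inf_i/\sigma^2$, the bound \eqref{eq:basic}, and $1-x\ge4^{-x}$ on $[0,1/2]$.
\end{proof}

\subsection{Range estimation}
\begin{lemma}\label{lem:range}
Let Assumption~\ref{as:var} hold and let $C_1$ be large enough. Let $A$ be a block of size $(P,Z)$, and let $\theta\ge\tau(P,Z)$. With probability at least $1-\eta$, where $\eta=\delta/(4Kd^K)$, the projector $\Pi=\Pi(A,\theta)$ satisfies
\[
\rank\Pi\le\min\Big\{\rank A,\ \frac{3\|A\|_F^2}{2\theta}\Big\},\qquad\|(I-\Pi)A\|_F^2\le6\theta\rank A .
\]
\end{lemma}
\begin{proof}
If $\theta\ge\kappa$, this follows from $\|A\|_F^2\le\kappa$. Otherwise $\alpha:=L\sqrt{PZ}/M\le1$. Integrating $\|u\|^2$ and $\|z\|^2$ against $\mu$ shows that $A$ has at most $P$ rows and $Z$ columns.

We use the matrix Bernstein inequality \citep[Theorem 1.6]{tropp} in the following form. Suppose a random $k_1\times k_2$ matrix satisfies $\|X\|\le b$ and $\|\E XX^T\|,\|\E X^TX\|\le v$. With probability at least $1-\eta'$, the mean of $M$ independent copies is within
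\[
C\big(\sqrt{v\ell/M}+b\ell/M\big),\qquad\ell=\log((k_1+k_2)/\eta'),
\]
of $\E X$ in operator norm. We always take $\eta'=\eta^2/(100M)$, so $\ell\le CL$.

\medskip\noindent\textbf{Step 1: linear terms.}
For a fixed matrix $W$, let $X=u(Wz)^T$. Under $\mu$, the function $(a^Tu)(w^Tz)$ has norm $\|a\|\|w\|$. Assumption~\ref{as:var} therefore gives
\begin{equation}\label{eq:mom}
\|\E XX^T\|\le\kappa\|W\|_F^2,\qquad\|\E X^TX\|\le\kappa P\|W\|^2 .
\end{equation}
Also $\|X\|\le\sqrt{PZ}\|W\|$.

Put $E_i=A_i-A$. Let $V$ be an orthonormal basis of the row space of $A$; it has at most $P$ columns. Apply Bernstein's inequality with $W=V^T$, with $W=I$, and with $W=z(x_0)^T$ for a fixed point $x_0$. Each of the following then holds with probability at least $1-\eta'$:
\begin{align*}
\|E_iV\|^2&\le C(\kappa PL/M+\alpha^2)\le C\kappa\alpha\qquad(i=1,2),\\
\|E_2\|^2&\le C(\kappa ZL/M+\alpha^2)\le C\kappa ZL/M,\\
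\|E_2z(x_0)\|^2&\le CZ(\kappa PL/M+\alpha^2)\le C\kappa Z=:b_0^2 .
\end{align*}

\noindent\textbf{Step 2: the product term.}
Let $\pi$ be the conditional probability, given batch 2, that a fresh sample has $\|E_2z\|>b_0$. By Fubini's theorem and Markov's inequality, $\pi\le\eta/(10M)$ with probability at least $1-\eta/10$. Condition on a batch 2 satisfying this and the bound on $\|E_2\|$.

The matrix $E_1E_2^T$ is the centred mean over batch 1 of $X=u(E_2z)^T$. Since $\|E_2\|_F^2\le P\|E_2\|^2$, \eqref{eq:mom} allows $v=C\kappa^2PZL/M$. Let $X'=X\mathbf 1_{\|E_2z\|\le b_0}$. With probability at least $1-\eta/10$, $X=X'$ throughout batch 1. By Cauchy--Schwarz, $\|\E X-\E X'\|\le\sqrt{v\pi}\le\sqrt{v/M}$. Bernstein's inequality for $X'$ now gives
\[
\|E_1E_2^T\|\le C\big(\sqrt{vL/M}+\sqrt P\,b_0L/M\big)\le C\kappa\alpha .
\]
The total failure probability is at most $4\eta'+\eta/5\le\eta$.

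\medskip\noindent\textbf{Step 3: thresholding.}
Let $J=(A_1A_2^T+A_2A_1^T)/2$. For a unit vector $a$ and large $C_1$,
\[
\big|a^TJa-\|A^Ta\|^2\big|\le\|A^Ta\|\,\|(E_1+E_2)V\|+\|E_1E_2^T\|\le\tfrac12\|A^Ta\|^2+\theta .
\]
If $a$ is in the range of $\Pi$, then $a^TJa>2\theta$, so $\|A^Ta\|^2>2\theta/3$. This gives both rank bounds. If $\Pi a=0$, then $a^TJa\le2\theta$, so $\|A^Ta\|^2\le6\theta$. Hence $\|(I-\Pi)A\|^2\le6\theta$, and the Frobenius bound follows.
\end{proof}

\subsection{Tangent spaces and TT-SVD}
In this subsection $c$ may be any tensor with TT ranks $r_j$ and $\sigma_{r_j}(c^{(j)})\ge\sigma$ for all $j$.

\begin{lemma}\label{lem:curv}
Every tensor $a$ satisfies $\|(I-\cT_a)c\|_F\le\|a-c\|_F^2/\sigma$.
\end{lemma}
\begin{proof}
Let $\rho=\|a-c\|_F$ and $\sD_j=\sL_{j-1}-\sL_j$. Then $I-\cT_a=\sum_{j<d}\sD_j(I-\sR_j)$, and the summands have orthogonal ranges. Since $a^{(j)}(I-\sR_j)=0$, we have $\|V_j^T(I-\sR_j)\|\le\rho/\sigma$. The rows of $(\sD_jc)^{(j)}$ lie in the span of $V_j$, so
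\[
\|\sD_j(I-\sR_j)c\|_F\le(\rho/\sigma)\|\sD_jc\|_F .
\]
Finally $\sD_ja=0$, so $\sum_j\|\sD_jc\|_F^2=\sum_j\|\sD_j(c-a)\|_F^2\le\rho^2$.
\end{proof}

\begin{lemma}\label{lem:ttsvd}
Let $y=c+E$ with $\rho=\|E\|_F\le\sigma/8$. Then
\[
\|\TT(y)-c\|_F\le\min\big\{2\rho,\ 3\|\cT_cE\|_F+6\rho^2/\sigma\big\}.
\]
\end{lemma}
\begin{proof}
Put $\sD_j=\hat\sL_{j-1}-\hat\sL_j$ and $s=4\rho/\sigma\le1/2$. Let $\hat V_j$ hold the top $r_j$ right singular vectors of $B_j=(\hat\sL_{j-1}y)^{(j)}$. Then $(\sD_jy)^{(j)}\hat V_j=0$.

\medskip\noindent\textbf{Step 1.}
We show by induction that $\|\sD_jc\|_F\le2\|\sD_jE\|_F$. If this holds for all indices below $j$, then
\begin{equation}\label{eq:ind}
\|\hat\sL_{j-1}y-c\|_F^2=\|\hat\sL_{j-1}E\|_F^2+\sum_{i<j}\|\sD_ic\|_F^2\le4\rho^2 .
\end{equation}
So $\|c^{(j)}(I-\hat V_j\hat V_j^T)\|\le\sigma_{r_j+1}(B_j)+2\rho\le4\rho$, and hence $\|(I-\hat V_j\hat V_j^T)V_j\|\le s$. The rows of $(\sD_jc)^{(j)}$ lie in the span of $V_j$. Therefore
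\[
\sqrt{1-s^2}\,\|\sD_jc\|_F\le\|(\sD_jc)^{(j)}\hat V_j\|_F=\|(\sD_jE)^{(j)}\hat V_j\|_F\le\|\sD_jE\|_F .
\]
This completes the induction, and \eqref{eq:ind} with $j=d$ is the first bound.

\medskip\noindent\textbf{Step 2.}
The rows of $(\sD_jy)^{(j)}$ are orthogonal to $\hat V_j$, so $\|(\sD_jy)^{(j)}V_j\|_F\le s\|\sD_jy\|_F$. Their components orthogonal to $V_j$ are those of $(\sD_jE)^{(j)}$. Thus $(1-s^2)\|\sD_jy\|_F^2\le\|\sD_jE\|_F^2$. Let $\Delta=\TT(y)-c$. Summing over $j$ gives
\[
\|E-\Delta\|_F^2\le\rho^2/(1-s^2)\le\rho^2+22\rho^4/\sigma^2 .
\]
By Step 1, $\TT(y)$ has ranks $r_j$ and nonzero singular values at least $3\sigma/4$. Lemma~\ref{lem:curv}, with the roles exchanged, gives $\|(I-\cT_c)\Delta\|_F\le4\|\Delta\|_F^2/(3\sigma)$. Hence
\[
\|\Delta\|_F^2\le2\langle E,\Delta\rangle+22\rho^4/\sigma^2\le2\|\cT_cE\|_F\|\Delta\|_F+\tfrac13\|\Delta\|_F^2+22\rho^4/\sigma^2 .
\]
Solving this quadratic inequality gives the second bound.
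\end{proof}

\subsection{Bounded functions with a prescribed cluster expansion}\label{app:riesz}
Use the histogram basis. Given signs $\vartheta_j\in\{\pm1\}^{n/2}$, let $\xi_j(x_j)$ equal $\vartheta_{j,i}$ on cell $2i-1$ and $-\vartheta_{j,i}$ on cell $2i$. Under $\mu$ the $\xi_j$ are independent uniform signs. Let $b_1,\dots,b_K$ solve the Vandermonde system $\sum_{t=1}^Kb_tt^k=\mathbf 1_{k=1}$ for $1\le k\le K$. For a group of $m$ variables define
\[
g=\frac1{\sqrt m}\sum_j\xi_j,\qquad
h=\sum_{t=1}^Kb_t\operatorname{Im}\prod_j\Big(1+\frac{\mathrm it\,\xi_j}{\sqrt m}\Big).
\]
This is the classical Riesz product construction.

\begin{lemma}\label{lem:riesz}
The part of $h$ of order at most $K$ is $g$. We have $|h|\le C$, and flipping the value of one $\xi_j$ changes $h$ by at most $C/\sqrt m$. If $h,h'$ are built from independent uniform signs $\vartheta,\vartheta'$, then $\|\langle h,h'\rangle\|_t\le C\sqrt{t/(mn)}$ for all $t\ge1$.
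\end{lemma}
\begin{proof}
The order-$k$ part of $h$ carries the factor $\operatorname{Im}(\mathrm i^k)\sum_tb_tt^k$, which gives the first claim. Each product, with or without one of its factors, has modulus at most $e^{K^2/2}$. This gives the next two claims.

Write $h=\sum_S\hat h_S\prod_{j\in S}\xi_j$. Then $\hat h_\emptyset=0$, and the flip bound gives $\sum_{S\ni j}\hat h_S^2\le C/m$. With $\rho_j=\langle\xi_j,\xi_j'\rangle\in[-1,1]$,
\[
\langle h,h'\rangle=\sum_S\hat h_S^2\prod_{j\in S}\rho_j .
\]
This is a mean-zero function of the $mn/2$ independent signs $\vartheta_{j,i}\vartheta'_{j,i}$. Changing one of them moves $\rho_j$ by $4/n$, and so moves the function by at most $C/(mn)$. The bounded differences inequality gives the tail bound $2\exp(-c_0mn\,x^2)$ at level $x$, and the moment bound follows.
\end{proof}

\end{document}
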